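\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\tilde{\beta}}

\title{The Exact Worst-Case Rate of Limit Imbalanced Logistic Regression with Binary Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the majority class of a logistic regression is replicated $k$ times and a strong overlap condition holds, the slopes converge to the solution of the limit imbalanced equations. For $p$ binary predictors, we replace this limit statement by matching upper and lower bounds. Among data sets with at most $m$ minority and $N$ majority observations, the largest distance to the limit is of order $\log(1+m^2(mN)^{\kappa}/k)$, for all $k\ge1$ and with constants depending only on $p$. The exponent $\kappa$ is given by barycentric coordinates in the set of allowed predictor patterns. It equals $p^{(1/2+o(1))p}$ for the whole cube, and a doubly exponential number of replications can be needed even with $O(p)$ observations. The error falls to $O(m/k)$ for $k\ge 4m$ if every minority pattern also occurs in the majority class. The upper bounds rest on an explicit inequality that involves only the limit estimate and holds along the entire lasso path.
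\end{abstract}

MS classification: Primary 62J12; secondary 62J07, 15B34, 52B12.

\section{Introduction}

Logistic regression simplifies when one of the two responses is rare. Owen \cite{Owen} let the majority class grow while the minority class stays fixed. He showed that the slopes converge to the parameter that tilts the majority distribution onto the minority mean. The same equations, with the observed majority distribution, appear if the majority observations receive an infinite weight. Fithian and Hastie \cite{FH} use this device to fit Poisson process and maximum entropy models, with or without penalty.

Runge \cite{Runge} studied the replication limit for binary predictors, with pharmacovigilance in view. His main theorem \cite[Theorem 3.1]{Runge} gives the limit equations under a strong overlap condition. It comes with a first order expansion of the normal equations, for fixed data and with an unquantified remainder. In his simulations the limit is close to the ordinary estimate. He attributes this to the binary structure, and lists indicators for the quality of the approximation among the open tasks.

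Later work concerns a randomly sampled majority class. Glasserman and Li \cite{GL} extend Owen's theorem to empirical losses of a general form. Goldman and Zhang \cite{GZ} prove a central limit theorem, and observe that its variance can grow exponentially as the minority mean moves away from the majority class. These results are asymptotic. We know of none that bounds the distance to the limit at a given imbalance, or uniformly over the data. The present paper does both, in three sections.

\begin{itemize}
\item Section \ref{s2} attaches an exponent $\kappa(V)$ to every set $V$ of binary patterns, and controls the solutions of normal equations by those of their square subsystems.

\item Section \ref{s3} contains the two main results. Theorem \ref{explicit} bounds the error after $k$ replications by two indicators computed from the limit estimate. Theorem \ref{rate} shows that, for every $V$ outside the square case, the worst error over data with patterns in $V$ is of exact order
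\[
\log\Big(1+\frac{m^2(mN)^{\kappa(V)}}{k}\Big).
\]
Strong overlap is the only assumption. No margin and no bound on the coefficients are required.

\item Section \ref{s4} makes the convergence uniform in the lasso parameter and lets $p$ grow. With at most $n$ observations in each class, $n^{p^{(1/2+o(1))p}}$ replications are sufficient, and sometimes necessary, to come within distance $1$ of the limit. Thus the binary structure alone does not make the two estimates close.
\end{itemize}

Two outside results are used: Jacobi's formula for weighted least squares (see \cite{BT}), and the theorem of Alon and Vu on inverses of binary matrices \cite{AV}. Straszak and Vishnoi \cite{SV} earlier used integer facet equations to bound approximate maximum entropy parameters from above, and the matrices of \cite{AV} to bound them from below. Both ideas reappear here.

\section{Replicated regression with binary predictors}\label{s2}

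\subsection{Normal equations}

A \emph{pattern} is a point of the cube $\Q=\{1\}\times\{0,1\}^p\subset\R^{p+1}$, whose coordinates are indexed from $0$. As in \cite{Runge}, $|v|$ is the $l^1$ norm of a vector and $\tb$ is the vector $\beta$ deprived of its intercept. We write $v^+,v^-$ for positive and negative parts, and $\|\beta\|=\max_{x\in\Q}|\beta\cdot x|$. Then
\begin{equation}\label{osc}
|\tb|=\max_{x\in\Q}\beta\cdot x-\min_{x\in\Q}\beta\cdot x\le2\|\beta\|.
\end{equation}

A data set consists of the numbers $n^0_x$ and $n^1_x$ of majority and minority observations with pattern $x$. Throughout, $|n^1|\le m$ and $|n^0|\le N$. We set
\[
S=\{x: n^0_x>0\},\qquad U=\{x: n^1_x>0,\ n^0_x=0\},
\]
and call the patterns of $U$ \emph{unmatched}. We always suppose that $S$ spans $\R^{p+1}$. In \cite{Runge} the minority patterns must span as well. We do not need this, but it is true in all our examples.

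Let $k\ge1$ be an integer and replicate the majority class $k$ times, so that the imbalance ratio is $k|n^0|/|n^1|$ and pattern $x$ occurs $T_x=kn^0_x+n^1_x$ times. We shift the intercept by $\log k$, that is, we write the odds at $x$ as $e^{\beta\cdot x}/k$. Up to a constant, the log-likelihood and its limit are
\[
\Phi_k(\beta)=\sum_x\Big(n^1_x\,\beta\cdot x-T_x\log\big(1+e^{\beta\cdot x}/k\big)\Big),\qquad
\Phi_\infty(\beta)=\sum_x\big(n^1_x\,\beta\cdot x-n^0_xe^{\beta\cdot x}\big).
\]
Both are strictly concave. We denote their maximizers by $\beta^k$ and $\beta^\infty$, and put
\[
\delta=\beta^k-\beta^\infty,\qquad r_x=e^{\beta^\infty\cdot x},\qquad \mu_x=n^0_xr_x,\qquad H=\sum_{y\in S}\mu_y\,yy^T .
\]
We call $r_x$ the \emph{limit odds} at $x$. The normal equations read
\begin{equation}\label{normal}
\sum_{y\in S}\mu_y\,y=\sum_xn^1_x\,x=\sum_{x\in S\cup U}F_x(\delta\cdot x)\,x,\qquad F_x(d)=\frac{T_xr_xe^d}{k+r_xe^d}.
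\end{equation}
Dividing the first equality by its coordinate of index $0$ removes the intercept and gives the limit imbalanced equations of \cite[Theorem 3.1]{Runge}. That coordinate says $|\mu|=|n^1|$, whence
\begin{equation}\label{top}
r_y\le\mu_y\le m,\qquad y\in S.
\end{equation}
The fitted count $F_x$ has a positive derivative and maps $\R$ onto $(0,T_x)$, with
\begin{equation}\label{inverse}
F_x(d)=\psi\iff e^d=\frac{k\psi}{r_x(T_x-\psi)}.
\end{equation}

\subsection{Existence of the estimates}

The \emph{strong overlap condition} asks that $\sum_xn^1_xx=\sum_{y\in S}c_yy$ with all $c_y>0$. It is equivalent to the existence of $\beta^\infty$ (compare \cite[Theorem 3.2]{Runge}). For necessity take $c=\mu$. For sufficiency note that $\Phi_\infty(\beta)=\sum_S(c_y\,\beta\cdot y-n^0_ye^{\beta\cdot y})$ then tends to $-\infty$ at infinity.

The condition also gives the existence of every $\beta^k$. Indeed, if $\gamma\cdot x\ge0$ on the minority patterns and $\gamma\cdot y\le0$ on $S$, then $\sum_Sc_y\,\gamma\cdot y\ge0$ forces $\gamma=0$. So the classes are not separated, even weakly, and the maximum likelihood estimate exists \cite{Silva}. Strong overlap is assumed from now on, except in Theorem \ref{explicit}.

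\subsection{The exponent of a set of patterns}

Let $V\subset\Q$ span $\R^{p+1}$. Given a basis $B\subset V$, every $x\in V$ can be written $x=\sum_{b\in B}\theta_bb$. These barycentric coordinates sum to $1$, so $|\theta^+|=1+|\theta^-|$. We define
\[
\kappa(V)=\max_{B,\,x}|\theta^-|,\qquad \Lambda=1+2\kappa(\Q),\qquad \Delta=p^{p/2},\qquad\Gamma=2^p\Delta .
\]
Thus, whenever a pattern is a combination of independent patterns, the coefficients have $l^1$ norm at most $\Lambda$. The determinant of $p+1$ patterns is an integer of modulus at most $\Delta$: subtract one row from the others and apply Hadamard's inequality. By Cramer's rule, a nonzero barycentric coordinate has modulus between $1/\Delta$ and $\Delta$.

Let $\chi(p)$ be the largest modulus of an entry of $A^{-1}$, over invertible $p\times p$ matrices $A$ with entries in $\{0,1\}$. Alon and Vu \cite{AV} proved that $\chi(p)=p^{(1/2+o(1))p}$. The entries of $A^{-1}$ are barycentric coordinates of the unit vectors in the simplex formed by the origin and the rows of $A$. Therefore
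\begin{equation}\label{size}
\chi(p)\le\Lambda\le(p+1)\Delta,\qquad \kappa(\Q)=p^{(1/2+o(1))p}.
\end{equation}

A \emph{circuit} of $V$ is a nonzero $v\in\R^V$ with $\sum v_xx=0$ and minimal support. It satisfies $|v^+|=|v^-|$. The next lemma shows that $\kappa$ is a variant of the circuit imbalance measures of linear programming \cite{ENV}.

\begin{lemma}\label{circuit}
If $V$ has more than $p+1$ elements, then $1+\kappa(V)$ is the maximum of $|v^+|/|v_x|$ over all circuits $v$ of $V$ and all $x$ with $v_x\ne0$. Moreover $\kappa(V)\ge1$.
\end{lemma}

\begin{proof}
The support of $v$ without $x$ is independent and extends to a basis in $V$. In this basis $x$ has coordinates $\theta_b=-v_b/v_x$, and $|\theta^+|=|v^+|/|v_x|$. Conversely, every pair $(B,x)$ with $x\notin B$ defines such a circuit. Finally, no vertex of the cube is a convex combination of others. So $v$ has at least two positive entries, and the smallest is at most $|v^+|/2$.
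\end{proof}

For instance, let $V$ encode two factors with $a$ and $b$ levels, without interaction. Its circuits are the cycles of the complete bipartite graph with alternating signs, so $\kappa(V)=\min(a,b)-1$. In particular $\kappa(\Q)=1$ for $p=2$.

\subsection{Reduction to square solutions}

If both classes have the same $p+1$ patterns, the estimate has a closed form and its slopes do not depend on $k$ \cite[Section 2.3]{Runge}. The following lemma lets square systems control general ones.

\begin{lemma}\label{square}
Let $Y\subset\Q$ span $\R^{p+1}$, and let $w_y>0$ and $d_y\in\R$ for $y\in Y$. Suppose that $\gamma,g\in\R^{p+1}$ satisfy $g_0=0$, $g_j\gamma_j\ge0$ for all $j$, and
\[
\sum_{y\in Y}w_y(\gamma\cdot y-d_y)\,y+g=0 .
\]
Then $\|\gamma\|\le\Lambda\max_y|d_y|$.
\end{lemma}

\begin{proof}
We use Jacobi's formula (see \cite{BT}), which follows from Cramer's rule and the Cauchy--Binet identity. It states that the weighted least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems.

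Delete the coordinates $j\ge1$ with $\gamma_j=0$. In the remaining ones, the hypothesis says that $\gamma$ is the least squares solution of the equations $z\cdot y=d_y$, with weights $w_y$, together with the equations $z_j=0$ for $g_j\ne0$, with weights $g_j/\gamma_j$. The solution $z$ of a nonsingular square subsystem vanishes outside a set $J\ni0$ of coordinates. It satisfies $z\cdot y=d_y$ for some patterns $y$ whose restrictions to $J$ form a basis of $\R^J$. These restrictions, padded with zeros, are independent patterns. The restriction of any $x\in\Q$ is thus a combination of them with coefficients of $l^1$ norm at most $\Lambda$. Hence $|z\cdot x|\le\Lambda\max|d_y|$, and this bound passes to convex combinations.
\end{proof}

\section{Distance to the imbalanced limit}\label{s3}

\subsection{An explicit error bound}

In this subsection we allow a penalty $P(\beta)=\sum_{j=1}^pP_j(\beta_j)$, where each $P_j:\R\to\R$ is convex. This covers $P=0$, the lasso, the elastic net and the exponential priors of \cite{Runge}.

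\begin{thm}\label{explicit}
Suppose that $\Phi_\infty-P$ has a maximizer $\beta^\infty$. Define $r$, $\mu$ and $H$ from it, and set
\[
\alpha=\max_{y\in S}\Big|\frac{n^1_y}{n^0_y}-r_y\Big|,\qquad
\rho=\max_{y\in S}\sum_{u\in U}n^1_ur_u\,|y^TH^{-1}u| .
\]
If $k\ge4\max_{y\in S}r_y$, and in particular if $k\ge4m$, then $\Phi_k-P$ has a unique maximizer $\beta^k$, and
\[
\|\beta^k-\beta^\infty\|\le\Lambda\log\Big(1+\frac{2\alpha}{k}\Big)+\Lambda\log\Big(1+\frac{2\rho}{k}\Big).
\]
\end{thm}

The indicator $\alpha$ measures the lack of fit on the majority patterns, and $\rho$ measures the influence of the unmatched patterns.

\begin{proof}
There is a subgradient $g^\infty\in\partial P(\beta^\infty)$ such that $\sum\mu_yy+g^\infty=\sum n^1_xx$. As $g^\infty_0=0$, inequality \eqref{top} still holds. We move some mass of $\mu$ onto $U$ without changing $\sum\mu_yy$. For $u\in U$ and $y\in S$, let
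\[
\psi_u=\frac{n^1_ur_u}{k+\rho+r_u},\qquad a_y=\sum_{u\in U}\psi_u\,y^TH^{-1}u,\qquad\psi_y=\mu_y(1-a_y).
\]
The definition of $H$ gives $\sum_S\mu_ya_yy=\sum_U\psi_uu$, so that
\begin{equation}\label{feasible}
\sum_{x\in S\cup U}\psi_x\,x+g^\infty=\sum_xn^1_x\,x .
\end{equation}
We have $|a_y|\le\rho/(k+\rho)<1$. The numbers $\xi_y=(n^1_y-\psi_y)/(kn^0_y)$ satisfy
\[
T_y-\psi_y=kn^0_y(1+\xi_y),\qquad \xi_y\ge-\frac{2r_y}{k}\ge-\frac12,\qquad|\xi_y|\le\frac\alpha k+\frac{|a_y|}4 .
\]
Hence $0<\psi_x<T_x$ on $S\cup U$, and we can write $\psi_x=F_x(d_x)$. By \eqref{inverse},
\[
e^{d_u}=\frac{k}{k+\rho}\quad(u\in U),\qquad e^{d_y}=\frac{1-a_y}{1+\xi_y}\quad(y\in S).
\]
Since $|\log(1+\xi)|\le\log(1+2|\xi|)$ for $\xi\ge-1/2$, we obtain for all $x\in S\cup U$
\begin{equation}\label{dbound}
e^{|d_x|}\le\Big(1+\frac\rho k\Big)\Big(1+\frac{2\alpha}k+\frac{\rho}{2(k+\rho)}\Big)\le\Big(1+\frac{2\alpha}k\Big)\Big(1+\frac{2\rho}k\Big).
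\end{equation}

The subgradient inequality and \eqref{feasible} give
\[
\Phi_k(\beta)-P(\beta)\le\text{const}+\sum_{x\in S\cup U}\Big(\psi_x\,\beta\cdot x-T_x\log\big(1+e^{\beta\cdot x}/k\big)\Big).
\]
The right side tends to $-\infty$ at infinity, because $0<\psi_x<T_x$ and $S$ spans. So $\beta^k$ exists, and it is unique by strict concavity. Subtracting \eqref{feasible} from its optimality condition, we find $g^k\in\partial P(\beta^k)$ with
\[
\sum_{x\in S\cup U}\big(F_x(\delta\cdot x)-F_x(d_x)\big)\,x+g^k-g^\infty=0 .
\]
By the mean value theorem, each bracket equals $w_x(\delta\cdot x-d_x)$ with $w_x>0$. By convexity of $P_j$, we have $(g^k_j-g^\infty_j)\delta_j\ge0$. Lemma \ref{square} and \eqref{dbound} conclude the proof.
\end{proof}

\begin{remark}
The theorem applies to the original data ($k=1$) as soon as the limit odds on $S$ are at most $1/4$. If moreover no pattern is unmatched, then $\|\beta^1-\beta^\infty\|\le2\Lambda\alpha$. In that setting, a good fit guarantees the closeness of the two estimates reported in \cite{Runge}.
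\end{remark}

\subsection{The worst-case rate}

We return to $P=0$. Let $E_V(m,N,k)$ be the maximum of $|\tb^k-\tb^\infty|$ over the data sets that have all their patterns in $V$, satisfy $|n^1|\le m$ and $|n^0|\le N$, and fulfil the strong overlap condition. If $V$ is a basis we are in the square case and $E_V=0$. All other sets are covered by our main theorem.

\begin{thm}\label{rate}
For every $p\ge2$ there are positive constants $c_p$, $C_p$ and $n_p$ with the following property. Let $V\subset\Q$ span $\R^{p+1}$ and have more than $p+1$ elements, and let $\kappa=\kappa(V)$. Then for all $m,N\ge n_p$ and all $k\ge1$,
\[
c_p\log\Big(1+\frac{m^2(mN)^\kappa}{k}\Big)\le E_V(m,N,k)\le C_p\log\Big(1+\frac{m^2(mN)^\kappa}{k}\Big).
\]
\end{thm}

For fixed $p$, the number of replications that guarantees an accuracy $\varepsilon\le1$ is therefore of order $m^2(mN)^\kappa/\varepsilon$. With two predictors this is already $m^3N/\varepsilon$.

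The upper bound needs two lemmas. The difficulty in bounding $\rho$ is that $r_u$ and $H^{-1}u$ can each be as large as a power of $mN$. The first lemma shows that their product obeys the same bound as $r_u$ alone, up to a constant.

\begin{lemma}\label{odds}
Suppose that all observed patterns lie in $V$, and let $\kappa=\kappa(V)$. For every $x\in V$,
\begin{equation}\label{oddsbound}
\frac{(\Gamma mN)^{-\kappa}}{\Gamma N}\le r_x\le m(\Gamma mN)^\kappa
\end{equation}
and
\begin{equation}\label{product}
r_x\,\|H^{-1}x\|\le\Lambda^2\Gamma\,m(\Gamma mN)^\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $S^*=\{y\in S:\mu_y\ge1/\Gamma\}$, so that $r_y\ge1/(\Gamma N)$ on $S^*$. Call $c\in\R^S$ \emph{admissible} if $c_y\ge0$ outside $S^*$. By \eqref{top}, an admissible $c$ satisfies
\begin{equation}\label{adm}
\prod_{y\in S}r_y^{c_y}\le m^{|c^+|}(\Gamma N)^{|c^-|}.
\end{equation}

\emph{i) Admissible representations exist.} We claim that $S\cup(-S^*)$ generates $\R^{p+1}$ as a convex cone. Otherwise some nonzero linear form is nonnegative on $S$ and zero on $S^*$, so $S^*$ lies in a facet of the cone generated by $S$. Choose independent $y_1,\dots,y_p\in S$ in this facet and set $f(x)=\pm\det(y_1,\dots,y_p,x)$, with the sign that makes $f\ge0$ on $S$. By \eqref{normal}, $\sum\mu_yf(y)=\sum n^1_xf(x)$. The left side is positive and the right side is an integer, so both are at least $1$. But $f$ vanishes on $S^*$, so the left side is less than $2^p\Delta/\Gamma=1$, a contradiction.

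By Carath\'eodory's theorem, every vector of $\R^{p+1}$ therefore equals $\sum c_yy$ for an admissible $c$ with independent support. We call such a $c$ a \emph{basic representation}.

\emph{ii) Proof of \eqref{oddsbound}.} A basic representation of $x$ has $|c^+|\le1+\kappa$ and $|c^-|\le\kappa$. A basic representation of $-x$ has $|c^+|\le\kappa$ and $|c^-|\le1+\kappa$. The product in \eqref{adm} equals $r_x$ in the first case and $1/r_x$ in the second.

\emph{iii) A bound on $H^{-1}x$.} For $b\in S$, Lemma \ref{square} applies to $\gamma=H^{-1}b$ with $w=\mu$, $g=0$ and $d=\one_b/\mu_b$, where $\one_b$ is the indicator of $b$. It gives $\|H^{-1}b\|\le\Lambda/\mu_b$. Let $\tau$ be the largest number such that $x$ is in the span of $\{y\in S:\mu_y\ge\tau\}$. Expanding $x$ on an independent part of this set, we get
\begin{equation}\label{Hbound}
\|H^{-1}x\|\le\Lambda^2/\tau .
\end{equation}
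If $\tau\ge1/\Gamma$, then \eqref{product} follows from \eqref{oddsbound}.

\emph{iv) The case $\tau<1/\Gamma$.} The set $Z=\{y\in S:\mu_y\le\tau\}$ is disjoint from $S^*$, and $x$ is not in the span of $S\setminus Z$. A basic representation $c$ of $x$ thus has $\omega=\sum_{y\in Z}c_y>0$. We build an admissible $c'$ with
\begin{equation}\label{goal}
\sum_{y\in S}c'_y\,y=x,\qquad\sum_{y\in Z}c'_y\ge1,\qquad|(c')^+|\le1+\kappa .
\end{equation}
If $\omega\ge1$, take $c'=c$. If $\omega<1$, pick $z\in Z$ with $c_z>0$. The pattern $x$ is outside the support of $c$, since otherwise $c=\one_x$ and $\omega=1$. So $c-\one_x$ is a circuit of $V$, and Lemma \ref{circuit} at the entry $z$ gives
\[
|c^+|\le(1+\kappa)c_z\le(1+\kappa)\omega .
\]
Next let $e$ be a basic representation of $-z$. Its support does not contain $z$, for otherwise $e=-\one_z$, which is not admissible. So $v=e+\one_z$ is an admissible circuit with $v_z=1$, and $|v^+|\le1+\kappa$ by Lemma \ref{circuit}. The vector $c'=c+(1-\omega)v$ satisfies \eqref{goal}.

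The entries of $c'$ sum to $1$, so $|(c')^-|\le\kappa$. At least one unit of its positive mass lies on $Z$, where $r_y\le\tau<1$, and at most $\kappa$ units lie elsewhere. Hence $r_x=\prod r_y^{c'_y}\le\tau\,m^\kappa(\Gamma N)^\kappa$. Multiplying by \eqref{Hbound} proves \eqref{product}.
\end{proof}

The second lemma serves for small $k$.

\begin{lemma}\label{apriori}
We have $|\tb^\infty|\le\Lambda\log(\Gamma mN)$, and $|\tb^k|\le2\Lambda\log(2\Gamma(kN+m))$ for every $k\ge1$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{osc} and \eqref{oddsbound} with $V=\Q$. For the second, consider the polytope of all $\psi\in\R^{S\cup U}$ with $0\le\psi_x\le T_x$ and $\sum\psi_xx=\sum n^1_xx$. The fitted counts belong to it and satisfy all its inequalities strictly. Each inequality is therefore strict at some vertex. At a vertex, the coordinates outside some basis equal $0$ or $T_x$. By Cramer's rule all coordinates then have a common denominator at most $\Delta$, so a positive slack is at least $1/\Delta$.

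There are at most $2^{p+1}$ inequalities. Averaging one vertex for each, we get a point $\psi$ whose slacks are all at least $1/(2\Gamma)$. Then $d_x=\log(\psi_x/(T_x-\psi_x))$ satisfies $|d_x|\le\log(2\Gamma(kN+m))$. With $\gamma=\beta^k-(\log k,0,\dots,0)$, the normal equations become
\[
\sum_{x\in S\cup U}T_x\Big(\frac{e^{\gamma\cdot x}}{1+e^{\gamma\cdot x}}-\frac{e^{d_x}}{1+e^{d_x}}\Big)x=0 .
\]
The mean value theorem, Lemma \ref{square} and \eqref{osc} give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $W=m^2(mN)^\kappa$, and recall that $\log(1+at)\le a\log(1+t)$ for $a\ge1$ and $t\ge0$.

Suppose that $k\ge4m$. We have $\alpha\le m\le W$ by \eqref{top}, and $\rho\le\Lambda^2\Gamma^{1+\kappa}W$ by \eqref{product}. Theorem \ref{explicit} and \eqref{osc} give
\[
|\tb^k-\tb^\infty|\le4\Lambda\log\big(1+2\Lambda^2\Gamma^{1+\kappa}W/k\big)\le C_p\log(1+W/k).
\]
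Suppose that $k<4m$. Then $W/k\ge mN/4$ because $\kappa\ge1$, and Lemma \ref{apriori} gives
\[
|\tb^k-\tb^\infty|\le3\Lambda\log(10\Gamma mN)\le3\Lambda\log(1+40\Gamma W/k)\le C_p\log(1+W/k).
\]
The lower bound is attained by a data set with a single unmatched pattern, which is analysed in Appendix \ref{appA}.
\end{proof}

\subsection{The case without unmatched patterns}

When $U$ is empty, the size of the majority class drops out and the dimension only affects the constant.

\begin{proposition}\label{matched}
Let $p\ge3$, $m\ge2p+6$, $N\ge p+2$ and $k\ge4m$. Over the data sets with $U=\emptyset$,
\[
\frac{\chi(p-2)}{50}\,\frac mk\le\max|\tb^k-\tb^\infty|\le4\Lambda\,\frac mk .
\]
Both constants are $p^{(1/2+o(1))p}$.
\end{proposition}

\begin{proof}
The upper bound is Theorem \ref{explicit} with $\rho=0$ and $\alpha\le m$. The lower bound is proved in Appendix \ref{appB}. The last assertion follows from \eqref{size} and the theorem of Alon and Vu.
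\end{proof}

\section{Lasso paths and many predictors}\label{s4}

\subsection{Uniform convergence of the path}

For $\lambda\ge0$, let $\beta^k(\lambda)$ and $\beta^\infty(\lambda)$ maximize $\Phi_k-\lambda|\tb|$ and $\Phi_\infty-\lambda|\tb|$. They exist under strong overlap. The curve $\tb^\infty(\lambda)$ is the path that the algorithms of \cite{Runge} approximate.

\begin{proposition}\label{lasso}
For every $k\ge4m$,
\[
\sup_{\lambda\ge0}|\tb^k(\lambda)-\tb^\infty(\lambda)|\le\frac{8\Lambda^3m(\Gamma mN)^\Lambda}{k}.
\]
If $U=\emptyset$, the right side can be replaced by $4\Lambda m/k$.
\end{proposition}

\begin{proof}
Fix $\lambda$ and define $r,\mu,H,\alpha,\rho$ from $\beta^\infty(\lambda)$. By Theorem \ref{explicit} the error is at most $4\Lambda(\alpha+\rho)/k$, with $\alpha\le m$. This settles the case $U=\emptyset$.

The proof of \eqref{Hbound} is valid for any positive weights $\mu$ on $S$, so $\|H^{-1}u\|\le\Lambda^2/\min_Sr_y$. With \eqref{osc} this gives $\rho\le\Lambda^2m\exp|\tb^\infty(\lambda)|$. Comparing the penalized criterion at $\beta^\infty(\lambda)$ and at $\beta^\infty(0)$ shows that $|\tb^\infty(\lambda)|\le|\tb^\infty(0)|$. Lemma \ref{apriori} then yields $\rho\le\Lambda^2m(\Gamma mN)^\Lambda$.
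\end{proof}

\subsection{A doubly exponential threshold}

Theorem \ref{rate} concerns samples that are large in terms of $p$. We now show that slow convergence already occurs with $O(p)$ observations. Let $K_p(n)$ be the least positive integer $K$ such that $|\tb^k-\tb^\infty|\le1$ for all $k\ge K$ and all strongly overlapping data sets with $|n^0|,|n^1|\le n$. Define $K^*_p(n)$ in the same way with the supremum over the lasso path, so that $K_p(n)\le K^*_p(n)$.

\begin{thm}\label{double}
As $p\to\infty$, uniformly in $n\ge p+5$, both $\log K_p(n)$ and $\log K^*_p(n)$ are equal to $p^{(1/2+o(1))p}\log n$.
\end{thm}

\begin{proof}
Proposition \ref{lasso} gives $K^*_p(n)\le\lceil8\Lambda^3n(\Gamma n^2)^\Lambda\rceil$, and the upper bound follows from \eqref{size}.

For the lower bound we identify a pattern with its last $p$ coordinates. Let $A$ be an invertible binary matrix with rows $a_1,\dots,a_p$, and fix indices $i,j$ and an integer $L\ge2$. Let $e_j$ be the $j$th unit vector and let $a$ be a row whose $j$th entry is $1$. Take $S=\{0,a_1,\dots,a_p\}$. The minority class has one observation at each point of $S$, one more at $e_j$ and one more at $a-e_j$, so $|n^1|=p+3$.

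Since $e_j+(a-e_j)=0+a$, strong overlap holds. As $S$ is a basis, \eqref{normal} forces $\mu_0=\mu_a=2$ and $\mu=1$ elsewhere on $S$, whatever the majority counts. We choose $n^0=\mu$, except that $n^0_{a_i}=L\mu_{a_i}$. Then $|n^0|\le p+1+2L$. The limit odds equal $1/L$ at $a_i$ and $1$ elsewhere on $S$. Hence $A\tb^\infty=-(\log L)e_i$ and
\begin{equation}\label{far}
|\beta^\infty_j|=|(A^{-1})_{ji}|\log L .
\end{equation}

The model with constant probability $1/(k|n^0|+1)$ has likelihood at least $e^{-D}$, where $D=(p+3)\log(k|n^0|+1)+1$. Each Bernoulli factor of the maximal likelihood is therefore at least $e^{-D}$. So the fitted log-odds $f$ satisfy $f\ge-D$ on minority patterns and $f\le D$ on majority patterns. As $\beta^k_j=f(e_j)-f(0)=f(a)-f(a-e_j)$, we obtain
\begin{equation}\label{near}
|\beta^k_j|\le2D=(2p+6)\log(k|n^0|+1)+2 .
\end{equation}

Now choose $A,i,j$ with $|(A^{-1})_{ji}|=\chi(p)$, and $L=\lfloor(n-p-1)/2\rfloor\ge2$. Then $|n^0|\le n\le2L+p+2\le L^{p+2}$. At $k=K_p(n)$, relations \eqref{far} and \eqref{near} give
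\[
\frac{\chi(p)}{p+2}\log n\le(2p+6)\log\big(nK_p(n)+1\big)+3 .
\]
The lower bound follows from $\chi(p)=p^{(1/2+o(1))p}$.
\end{proof}

\begin{remark}
Sparse patterns, as in spontaneous reports, do not prevent this behavior. Let $A$ have ones exactly at the positions $(l,l)$, $(l,l-1)$ and $(l,l-3)$. The first column of $A^{-1}$ alternates in sign, with moduli $u_1=u_2=u_3=1$ and $u_l=u_{l-1}+u_{l-3}$, so $u_{30}=39865$. Take $p=j=30$, $i=1$ and $L=2$. The construction gives $67$ reports with at most three drugs each, and $|\beta^\infty_{30}|=39865\log2>27600$. Yet \eqref{near} shows that $|\beta^k_{30}|<12400$ for every $k\le10^{80}$.
\end{remark}

\section{Conclusion and open questions}

For binary predictors, the worst-case distance to the imbalanced limit is now known up to constants depending on $p$, for every set of allowed patterns and every number of replications. Its dependence on the size of the majority class comes, for $k\ge4m$, entirely from minority patterns that this class does not contain. The limit equations see the minority class only through its mean and cannot reveal such patterns. The indicators $\alpha$ and $\rho$ take them into account without fitting the logistic model.

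Two points are not settled. The constants $c_p$ and $C_p$ given by our proofs are far apart. For the supremum over the lasso path on the whole cube, Theorem \ref{rate} and Proposition \ref{lasso} only place the exponent of $N$ between $\kappa(\Q)$ and $2\kappa(\Q)+1$.

\appendix

\section{Proof of the lower bound in Theorem \ref{rate}}\label{appA}

Below, $c$ denotes a positive constant that depends only on $p$ and may change from line to line.

\subsection{The data set}

Choose a basis $B\subset V$ and a pattern $x=\sum_{b\in B}\theta_bb$ of $V$ with $|\theta^-|=\kappa\ge1$. Let $B^-=\{b:\theta_b<0\}$, and fix $y\in B^-$ and $z\in B$ with $\theta_z>0$. Put $\ell=\lfloor m/(2p+3+\kappa)\rfloor$ and $L=\lfloor N/(p+1)\rfloor$. If $n_p$ is large, then $\ell\ge cm$ and $L\ge cN$. The counts are as follows.
\[
\begin{array}{c|cccc}
 & x & b\in B^- & z & \text{other } b\in B\\ \hline
n^0 & 0 & L & 1 & 1\\
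n^1 & \ell & \lceil\ell|\theta_b|\rceil+1 & 0 & 1
\end{array}
\]
We have $|n^0|\le N$ and $|n^1|\le\ell(1+\kappa)+2(p+1)\le m$. The numbers $n^1_b+\ell\theta_b$ are all positive. So strong overlap holds and, $S=B$ being a basis, $\mu_b=n^1_b+\ell\theta_b$. Thus $1\le\mu_b<2$ on $B^-$, and $\mu_b\ge\ell/\Delta$ when $\theta_b>0$. It follows that
\begin{equation}\label{large}
r_x=\prod_{b\in B}\Big(\frac{\mu_b}{n^0_b}\Big)^{\theta_b}\ge\Big(\frac\ell\Delta\Big)^{1+\kappa}\Big(\frac L2\Big)^\kappa\ge c\,m(mN)^\kappa .
\end{equation}

\subsection{The error}

Let $E=|\tilde\delta|$, and let $o_b=r_be^{\delta\cdot b}/k$ be the fitted odds at $b\in B\cup\{x\}$. In the basis $B$, the normal equations for $\beta^k$ read
\begin{equation}\label{basis}
\mu_be^{\delta\cdot b}=n^1_b+\ell\theta_b\,\frac{1+o_b}{1+o_x},\qquad b\in B .
\end{equation}
By \eqref{osc} and \eqref{top}, $o_b/o_x\le e^Em/r_x$ for $b\in B$. If $o_x<2\max(o_y,o_z)$, this gives $e^E\ge r_x/(2m)$.

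Suppose now that $o_x\ge2\max(o_y,o_z)$. Equation \eqref{basis} at $y$ and at $z$ gives
\[
e^{\delta\cdot y}=1+\frac{\ell|\theta_y|}{\mu_y}\,\frac{o_x-o_y}{1+o_x}\ge1+\frac{\ell}{4\Delta}\,\frac{o_x}{1+o_x},\qquad
e^{\delta\cdot z}=\frac{1+o_z}{1+o_x}.
\]
Dividing the first relation by the second, we get
\[
e^E\ge1+\frac{\ell}{4\Delta}\,\frac{o_x}{1+o_z}.
\]
Moreover $\delta\cdot x\ge\delta\cdot y-E\ge-E$, so $1/o_x\le e^Ek/r_x$. Hence $(1+o_z)/o_x\le e^E(k+m)/r_x$, and
\[
e^{2E}-1\ge e^E(e^E-1)\ge\frac{\ell\,r_x}{4\Delta(k+m)}.
\]

With $W=m^2(mN)^\kappa$ and \eqref{large}, both cases lead to
\[
E\ge\min\Big\{\log\big(c(mN)^\kappa\big),\ \frac12\log\Big(1+\frac{cW}{k+m}\Big)\Big\}.
\]
If $k\ge m$, the second term is at least $c\log(1+W/k)$ by concavity. For $n_p$ large, the first term is at least $\frac14\log(mN)$, and so is the second when $k<m$. Since $\log(1+W/k)\le(\kappa+3)\log(mN)$, we conclude that $E\ge c\log(1+W/k)$ for every $k\ge1$. \qed

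\section{Proof of the lower bound in Proposition \ref{matched}}\label{appB}

Let $A$ be an invertible binary matrix of size $p-2$, with rows $a_l$ and with $|(A^{-1})_{ji}|=\chi(p-2)$. We write patterns as points of $\{0,1\}^{p-2}\times\{0,1\}^2$. Put $\ell=\lfloor(m-p+2)/6\rfloor$, so that $m/12\le\ell\le m/6$. The patterns $(0,00)$ and $(a_l,00)$ for $l\ne i$ receive $n^0=n^1=1$. The block of four patterns $(a_i,00)$, $(a_i,10)$, $(a_i,01)$, $(a_i,11)$ receives
\[
n^0=(1,1,1,1),\qquad n^1=\ell\,(0,2,3,1).
\]
Thus $U=\emptyset$, $|n^0|=p+2$ and $|n^1|\le m$.

These $p+2$ patterns span $\R^{p+1}$. Up to a factor, their only linear relation is $v=(1,-1,-1,1)$ on the block. The vector $\mu=n^1+\ell v$ equals $\ell(1,1,2,2)$ on the block and $1$ elsewhere. It is positive, and $\log\mu$ is orthogonal to $v$. So strong overlap holds and $\mu=r$ is the limit fit.

By \eqref{normal}, the fitted counts for $\beta^k$ are $\mu-t\ell v$ for some real $t$. Let $\varepsilon=(1-t)\ell/k$. Fitted counts lie strictly between $0$ and $T_x$, so $|t|<1$ and $0<\varepsilon<1$. By \eqref{inverse}, $\delta\cdot x=0$ outside the block, and the values $d_1,\dots,d_4$ of $\delta\cdot x$ on the block are the logarithms of
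\[
\frac{1-t}{1-\varepsilon},\qquad\frac{1+t}{1+\varepsilon},\qquad\frac{1+t/2}{1+\varepsilon},\qquad\frac{1-t/2}{1-\varepsilon}.
\]
Let $h=\operatorname{artanh}$. The relation $d_1+d_4=d_2+d_3$ becomes $h(t)+h(t/2)=2h(\varepsilon)$. Hence $t>0$, and the convexity of $h$ on $[0,1)$ gives $h(\varepsilon)\le\frac34h(t)$. In particular $\varepsilon<t$, that is, $t>\ell/(k+\ell)$. We deduce
\[
d_2-d_1=2\big(h(t)-h(\varepsilon)\big)\ge\frac t2,\qquad d_1+d_2=\log\frac{1-t^2}{1-\varepsilon^2}<0,
\]
so $|d_1|\ge t/4$. Finally $\delta_0=0$ and $A(\delta_1,\dots,\delta_{p-2})^T=d_1e_i$. As $k+\ell\le25k/24$, we obtain
\[
|\tilde\delta|\ge|\delta_j|\ge\frac{\chi(p-2)\,\ell}{4(k+\ell)}\ge\frac{\chi(p-2)\,m}{50\,k},
\]
which is the announced bound. \qed

\end{document}
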